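# The Gray-Wyner Region Determines the Two-User Caching Rate of Two Correlated Files to Within a Sharp Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the Gray-Wyner region of a two-component discrete memoryless source determines the optimal peak rate of a caching network with two receivers whose cache capacities may differ. Let $h$ be the smaller conditional entropy of the two files. We give lower and upper bounds that depend on the source only through its Gray-Wyner region. They coincide for equal caches and never differ by more than $(3/2-\sqrt2)h\approx0.086h$. Our main result is that this constant is sharp. For every $\epsilon>0$ we construct two sources with the same entropies, and with Gray-Wyner regions within $\epsilon h$ of each other, whose optimal rates at one pair of unequal cache capacities differ by at least $(3/2-\sqrt2-\epsilon)h$. Hence no estimate that is Lipschitz in the Gray-Wyner region has a smaller worst-case gap. The proof uses a new converse that holds for arbitrary block codes.

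## I. Introduction and Setup

Coded caching [1] uses receiver memories to make one transmission useful to several receivers. Hassanzadeh, Tulino, Llorca and Erkip [2] studied it for two correlated files and two receivers with equal caches. They compress the library with a Gray-Wyner code [4] and then cache the three descriptions. The resulting rate is a function of the Gray-Wyner region and is within half the conditional entropy of a cut-set bound. Larger networks are treated in [3].

Exact results are known at two extremes. With one receiver, the optimal rate can be read off the Gray-Wyner region [5]. With two receivers and two independent files, it is known for all pairs of cache capacities [6]; see [7], [8] for extensions. The Gray-Wyner region also determines every entropy profile that can be reached asymptotically by adjoining one auxiliary variable to the files [9, Prop. 4]; see also [10]. One might therefore expect it to determine the two-receiver rate as well.

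In this paper we find how far such a description can go. Let $h$ be the smaller conditional entropy of the files. For every source and all cache capacities we prove
$$R^{LB}\le R^*\le R^{UB}\le R^{LB}+\left(\tfrac32-\sqrt2\right)h,$$
where both bounds are functions of the Gray-Wyner region. For equal caches they coincide, so the cut-set bound of [2] is tight. This part is elementary.

The main contribution is that, for unequal caches, neither bound can be improved enough to lower the constant. We construct two libraries, on large finite alphabets, whose Gray-Wyner regions differ by $o(h)$. One is structured and meets $R^{LB}$. The other is random and needs rate $R^{UB}-o(h)$, at a point where the two bounds are asymptotically as far apart as possible.

The closest earlier example that we know is due to Sun and Jafar [11]. They show that entropies do not determine the rate of a two-user broadcast with prescribed side information. Here the side information is designed freely, and the whole Gray-Wyner region is matched.

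Several ingredients come from elsewhere. Our general scheme uses complementary delivery [12]. Sparse bipartite graphs are a standard source of mutual information that cannot be extracted [13]. The converse adapts the selection of a dense set of coordinates from [14], and the two-sided conditioning used in direct-sum theorems [15].

Sec. II gives the model and Sec. III constructs the two libraries. Sec. IV proves the lower bounds. Sec. V presents the schemes and proves that the constant is sharp, and Sec. VI concludes.

## II. Network Model and Problem Formulation

The files $A^n,B^n$ consist of $n$ i.i.d. copies of a pair $X=(A,B)$ on finite alphabets. Receiver $j\in\{1,2\}$ stores a function $Z_j$ of $X^n$, of $nM_j$ bits. Each receiver then requests one file. The sender broadcasts a variable-length binary string, which is a function of $X^n$ and the two requests. Each receiver must recover its file with error probability tending to zero.

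The peak rate is the largest expected broadcast length over the four demands, divided by $n$. We write $R^*(M_1,M_2)$ for the least $R$ such that $(M_1,M_2,R)$ lies in the closure of the achievable set. The model of [2] is the case $M_1=M_2$.

Logarithms are binary. Without loss of generality,
$$h:=H(B|A)\le H(A|B),\qquad J:=H(A,B),\qquad M_1\le\min\{M_2,J\}.$$

The Gray-Wyner region $\mathfrak S$ is the closed convex set of triples that satisfy
$$R_0\ge I(X;U),\qquad R_1\ge H(A|U),\qquad R_2\ge H(B|U)$$
for some $U$ [4]. The optimal rate with a single receiver is [5, Cor. 4]
$$G(M)=\min\{R:(M,R,R)\in\mathfrak S\}.$$
The region determines $J=\min_{\mathfrak S}(R_0+R_1+R_2)$ and $J-h=G(0)$. Also,
$$G(M)\ge\max\{J-h-M,\ (J-M)/2\}.\tag{1}$$

Let $\operatorname{dist}(\mathfrak S,\mathfrak S')$ be the least $\epsilon\ge0$ such that each region, translated by $(\epsilon,\epsilon,\epsilon)$, lies in the other. Common rate can always be moved onto both private links. So the corresponding values of $G(M)$ differ by at most $2\operatorname{dist}(\mathfrak S,\mathfrak S')$.

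If $S,S',C$ are functions of a random variable $\Xi$, then $I(S;S'|C)\ge0$ can be written as
$$H(\Xi|S,C)+H(\Xi|S',C)\le H(\Xi|C)+H(\Xi|S,S',C).\tag{2}$$

## III. Two Libraries with Nearly the Same Gray-Wyner Region

Fix $\gamma\in(\frac12,1)$. For a large integer $d$, put
$$r=\lceil\gamma d\rceil,\qquad s=d-r,\qquad \rho=d^2,\qquad D=2^d,\qquad L=2^\rho .$$
Unless stated otherwise, constants in $O(\cdot)$ depend only on $\gamma$.

Each library is a product of independent *components*. A component is a uniformly random edge $X=(A,B)$ of a simple $D$-regular bipartite graph. Its edges are partitioned into *cells*. Each cell is a copy of one fixed $2^r$-regular bipartite graph $\Gamma$ with $L$ vertices per side, so every vertex lies in $2^s$ cells. If $V$ is the cell containing $X$, then
$$H(A|B)=H(B|A)=d,\qquad H(A|V)=H(B|V)=\rho,\qquad H(X|V)=\rho+r.\tag{3}$$

Call an edge set *$c$-orientable* if it has an orientation with all out-degrees at most $c$. By Hall's theorem, this holds if and only if every subset that touches $k$ vertices has at most $ck$ edges. The *incidence graph* of a set of cells joins each of these cells to all of its vertices.

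### A. The random component

Let $\Lambda$ be a simple $D_1$-regular bipartite graph with $L_1$ vertices per side. Its *$(D_2,N)$-blow-up* has $D_2$ parts on each side, each of size $\nu=NL_1$. A pair of opposite parts is called a *layer*. In each layer we place $N$ disjoint copies of $\Lambda$, assigning vertices to positions by a uniformly random bijection on each side. All these bijections are independent. The result is simple and $D_1D_2$-regular, and the copies of $\Lambda$ are its cells.

**Lemma 1.** Let $D_1D_2\le D$ and $D\ge8$.

(i) With probability at least $1/2$, the following holds for every set $S$ of $k$ vertices with $1\le k\le\nu/D^3$. There are fewer than $6k$ pairs (vertex $u\in S$, layer) such that $u$ has a neighbor in $S$ in that layer.

(ii) Fix $\Lambda$, $D_2$ and $K$. With probability tending to one as $N\to\infty$, every set of at most $2^K$ cells has a $1$-orientable incidence graph.

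*Proof.* (i) If the claim fails for $S$, then $3k$ of the pairs have their vertex on the same side. Fix $S$, this side and these pairs, and condition on the bijections of the other side. In each layer at most $kD_1$ positions are adjacent to $S$. So all $3k$ pairs land on such positions with probability at most $(kD_1/\nu)^{3k}$. The union bound for size $k$ is
$$2\binom{2D_2\nu}{k}\binom{kD_2}{3k}\Big(\frac{kD_1}{\nu}\Big)^{3k}\le2\Big(\frac{2eD^4k^2}{\nu^2}\Big)^k\le2\Big(\frac{2e}{D^2}\Big)^k .$$
The sum over $k\ge1$ is less than $1/2$.

(ii) A failure gives $t\le2^K(2L_1+1)$ nodes of the incidence graph that span $t+1$ incidences. There are $O(N^t)$ candidates, and each is present with probability $O(N^{-t-1})$. The constants here depend on $\Lambda,D_2,K$ but not on $N$. ∎

Let $\Gamma$ be a $(2^r,L/2^r)$-blow-up of a single edge that satisfies (i). Given $K$ and a large $N$, the *random component* is a fixed $(2^s,N)$-blow-up of $\Gamma$ that satisfies (i) and (ii). It has three properties.

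- **(R1)** Every set of at most $L/(2D^4)$ edges of $\Gamma$ is $3$-orientable.
- **(R2)** Every edge set with at most $\sqrt L$ edges in each cell is $18$-orientable.
- **(R3)** Every set of at most $2^K$ cells has a $1$-orientable incidence graph.

For (R1), each layer of $\Gamma$ is a matching, so every edge supplies two pairs of its own in (i). For (R2), the set touches at most $2D^2N\sqrt L\le NL/D^3$ vertices. Take any subset of it that touches $k$ vertices, and orient it within each cell by (R1). The tail of an edge, together with its layer, is a pair counted in (i). Each pair arises at most three times, so the subset has at most $18k$ edges. Property (R3) is (ii).

### B. The structured component

Identify each side of $\Gamma$ with $\mathbb Z_L$, and let $\Gamma'$ be any simple $2^s$-regular bipartite graph on the same sides.

Regular graphs of every degree at least two and arbitrarily large girth exist [16]. Passing to the bipartite double cover gives an $L^2$-regular bipartite graph $\Pi$ of girth greater than $2^K$. Identify each side of $\Pi$ with a set $\Omega$, and split $\Pi$ into perfect matchings $\pi_{ij}:\Omega\to\Omega$, indexed by $(i,j)\in\mathbb Z_L^2$.

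The *structured component* has one edge for each $(a,b)\in\Gamma$, $(a',b')\in\Gamma'$ and $(\omega_1,\omega_2)\in\Omega^2$. Its endpoints and its cell are
$$A=(a,a',\omega_1,\omega_2),\qquad B=(b,b',\pi_{ab'}\omega_1,\pi_{ba'}\omega_2),\qquad V=(a',b',\pi_{ab'}\omega_1,\omega_2).$$
This graph is simple and $D$-regular. Once $V$ is fixed, $A$ is equivalent to $a$ and $B$ is equivalent to $b$. So each cell is a copy of $\Gamma$.

**Lemma 2.** In either component, every set of at most $2^K$ edges splits into four classes such that:

1. within class 1, $A$ determines the edge;
2. within class 2, $B$ determines the edge;
3. within class 3, each of $A$ and $B$ determines $V$;
4. within class 4, every vertex has at most $2^s$ edges.

*Proof.* In the random component, apply (R3) to the cells that meet the set. The patterns $A\to V\to B$, $B\to V\to A$ and $A\to V\leftarrow B$ give classes 1, 2 and 3. No other pattern occurs, because cells have out-degree at most one.

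In the structured component, each edge projects to two edges of $\Pi$, namely $(\omega_1,\pi_{ab'}\omega_1)$ and $(\omega_2,\pi_{ba'}\omega_2)$. Each of the two images of the set is a forest. Orient each with out-degrees at most one. The tail of the first projection then determines $(a,b')$, and the tail of the second determines $(b,a')$.

If both tails belong to $A$, or both to $B$, we obtain class 1 or 2. If the first belongs to $A$ and the second to $B$, then $A$ determines $b'$ and $B$ determines $a'$. This gives class 3. Otherwise $A$ determines $b$ and $B$ determines $a$, which gives class 4. ∎

### C. The two libraries

Put $m=d$ and $K_1=d^4$. For $k=1,\dots,m$, take one component of each kind with parameter $K_k$. Choose $N$ so large that the joint entropy $J_k$ of the random component exceeds both $K_k$ and the joint entropy of the structured one. Then set $K_{k+1}=dJ_k$.

The *random library* is the product of the $m$ random components. The *structured library* is the product of the $m$ structured components, with one further independent variable appended to both files. Its entropy is chosen so that the two libraries have the same $J$. Both libraries have $H(A|B)=H(B|A)=h=md$.

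**Proposition 1.** The Gray-Wyner regions of the two libraries are at distance $O(d)=O(\sqrt h)$.

*Proof.* By convexity it suffices to compare weighted sums. For nonnegative weights with $\lambda_0+\lambda_1+\lambda_2=1$, put $\mu=\lambda_1+\lambda_2-\lambda_0$. Then $\min_{\mathfrak S}\sum_i\lambda_iR_i=\lambda_0J-\psi$, where
$$\psi=\max_U\big[\lambda_1H(B|A,U)+\lambda_2H(A|B,U)-\mu H(X|U)\big].$$
If $\mu\le0$, a constant $U$ is optimal and the libraries agree. Let $\mu>0$.

The quantity $\psi$ is additive over independent sources. One inequality uses independent auxiliaries. The other uses
$$I(X',X'';U)=I(X';U)+I(X'';U,X'),\qquad H(A',A''|U)\ge H(A'|U)+H(A''|U,X'),$$
and the same inequality for $B$. The appended variable has $\psi=0$.

Consider a component of either kind with index $k$. It has $0\le\psi\le(\lambda_1+\lambda_2)d$. If $\mu\le1/J_k$, a constant $U$ comes within $1$ of this upper bound.

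Now suppose that $\mu\ge d/K_k$. The choices $U=X,A,B,V$ give
$$\psi\ge\psi_0:=\max\{0,\ (\lambda_1-\mu)d,\ (\lambda_2-\mu)d,\ (\lambda_1+\lambda_2)r-\mu(\rho+r)\}.$$
We show that $\psi\le\psi_0+O(1)$. Given $U=u$, put the edges with $p(x|u)<2^{-K_k}$ in class 0, and classify the others by Lemma 2. Remove from class 3 the edges with $p(x|u)\ge2D^4/L$. Orient these within each cell by (R1), and sort them into two new classes according to the side of the tail. In a new class, the tail determines the edge up to three choices.

Let $\tau$ be the class of $X$. Conditioning on $\tau$ lowers $H(B|A,U)$ and $H(A|B,U)$ by $O(1)$. Let $p_\tau$ and $q_\tau$ be their values within a class. Moreover, $H(X|U)$ is the average of
$$z_\tau=\mathbb E[-\log p(X|U)\mid\tau]\ \ge\ p_\tau+q_\tau.$$
It remains to bound $\lambda_1p_\tau+\lambda_2q_\tau-\mu z_\tau$ in each class.

- In class 0, it is at most $d-\mu K_k\le0$.
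- In classes 1 and 2 and the new classes, one of $p_\tau,q_\tau$ is at most $\log3$ and the other is at most $d$. This gives at most $\psi_0+O(1)$.
- In class 4, it is at most $s(\lambda_1-\mu)^++s(\lambda_2-\mu)^+\le\psi_0$, since $2s\le d$.
- In the rest of class 3, it is at most $(\lambda_1+\lambda_2)r-\mu(\rho-4d-1)$. If this is positive, then $\mu=O(1/d)$, so it is at most $\psi_0+O(1)$.

Thus the two components of index $k$ agree up to $O(1)$ unless $1/J_k<\mu<d/K_k$. These intervals are disjoint for different $k$, and an exceptional index contributes at most $d$. The total difference is $O(m)+d=O(d)$. ∎

## IV. Lower Bounds

Let $Y$ be the broadcast when receiver 1 requests $A^n$ and receiver 2 requests $B^n$. Let $Y'$ be the broadcast for the opposite demand. At peak rate $R$, both have entropy at most $nR+o(n)$.

### A. Lower bound for all sources

The first bound combines the single-receiver bound of [5] with the cut-set bounds of [2], [6].

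**Theorem 1.** For every source,
$$R^*\ge R^{LB}:=\max\Big\{G(M_1),\ J-M_1-M_2,\ J-\frac{h+M_1+M_2}2\Big\}.$$

*Proof.* The triple $(Z_1,Y,Y')$ is a Gray-Wyner code, which gives the first term. The triple $(Z_1,Z_2,Y)$ recovers both files, which gives the second. For the third, Fano's inequality and submodularity yield
$$n(M_1+M_2+2R)+o(n)\ge H(A^n,Z_1,Y)+H(A^n,Z_2,Y')\ge n(J-h)+nJ-o(n).\qquad∎$$

### B. Lower bound for the random library

**Theorem 2.** Let $w=(r-s)/d$. For the random library, every achievable triple with $R<2m\rho$ satisfies
$$(J-M_1-R)+w\,(J-M_2-R)\le m\big(r+O(d^{2/3})\big).\tag{4}$$

The idea is as follows. Suppose receiver 1 leaves both endpoints of an edge unresolved within a cell. Then the broadcast must nearly locate the edge within that cell. By (R2), it then nearly determines the edge from one endpoint alone, which forces receiver 2 to learn about the file it did not request. The difficulty is to make this argument when codes mix many letters. We need two lemmas.

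**Lemma 3.** Let $X=(A,B)$ be an edge of a random component with $K\ge d^4$, and let $W$ be another random variable. The joint distribution of $(X,W)$ is arbitrary. Then
$$\frac{H(V|A,W)}s+\frac{H(V|B,W)}s\le1+O(1/d)+\frac{H(V|W)}{d^4},\tag{5}$$
$$\frac{H(V|A,W)}s+\frac{H(A|B,V,W)}r\le1+O(1/d)+\frac{H(V|W)}{d^4},\tag{6}$$
$$\frac{H(V|A,W)}s+\frac{H(A|B,V,W)}r\le1+O(1/d)+\frac{2H(X|V,W)}\rho.\tag{7}$$
The same holds with $A$ and $B$ exchanged.

*Proof.* Fix the value of $W$. Each fraction on the left is at most $1$ under any further conditioning. We condition on a label with boundedly many values, at a cost of $O(1/d)$. One value is exceptional, and Markov's inequality bounds its probability by the last term on the right. For every other value, we show that one of the two fractions is $O(1/d)$.

For (5) and (6), the exceptional event is $p(V)<2^{-K}$. At most $2^K$ cells remain. Orient their incidence graph by (R3), and label $X$ by the directions of its two incidences. At least one of $A\to V$ and $B\to V$ holds, and that endpoint determines $V$. This proves (5). Also, either $A$ determines $V$ or $V$ determines $A$. This proves (6).

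For (7), the exceptional event is $p(X|V)<L^{-1/2}$. Orient the remaining edges by (R2), and label $X$ by the side of its tail. That endpoint determines $X$ up to $18$ choices. ∎

Put $\delta=d^{-1/3}$. Call a set $\mathcal S$ of $t$-tuples of edges of $\Gamma$ *thin* if, for every $F\subseteq[t]$, any fixing of the coordinates outside $F$ leaves at most $L^{(1-\delta)|F|}$ elements of $\mathcal S$. Bold letters denote whole sequences.

**Lemma 4.** If $\mathbf X=(\mathbf A,\mathbf B)$ takes values in a thin set $\mathcal S$, then
$$H(\mathbf A|\mathbf B)+H(\mathbf B|\mathbf A)\le t\big(r+O(d^{2/3})\big).$$

*Proof.* Let $T_i=(A_{<i},B_{>i})$.

*Step 1: a telescoping bound.* We claim that every distribution on $\mathcal S$ and every fixed $F$ satisfy
$$\sum_{i\in F}H(X_i|T_i)\le(1-\delta)\rho|F|+2rt.\tag{8}$$
Let $S_i=(A_{\le i},B_{(i,t]\setminus F})$ and $\Phi_i=H(\mathbf X|S_i)$. Thinness and the degree bound give $\Phi_0\le(1-\delta)\rho|F|+rt$. If $i\in F$, then $S_{i-1}$ is a function of $T_i$, so
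$$\Phi_{i-1}-\Phi_i=H(A_i|S_{i-1})\ge H(X_i|T_i)-r.$$
If $i\notin F$, the step replaces $B_i$ by $A_i$, so $\Phi_{i-1}-\Phi_i\ge-r$. Summing over $i$ gives (8).

*Step 2: a distribution that is stable under conditioning.* For a distribution $q$ on $\mathcal S$, write
$$f(q)=H(\mathbf A|\mathbf B)+H(\mathbf B|\mathbf A),\qquad\Psi(q)=\sum_iH(X_i|T_i)\in[0,2t\rho].$$
Put $\kappa=d^{2/3}$, and let $q$ maximize $f-\kappa\Psi/\rho$. Then $\max f\le f(q)+2\kappa t$, so it suffices to bound $f(q)$.

Under $q$, define the random set
$$\mathsf F=\{i:\ q(X_i|T_i)<L^{-(1-\delta/2)}\}.$$
Since $H(\mathsf F)\le t$, conditioning on $\mathsf F$ lowers $f$ by at most $2t$ on average. The conditional distributions are again supported on $\mathcal S$. So by the maximality of $q$, the average drop in $\Psi$ satisfies
$$\sum_iI(X_i;\mathsf F|T_i)\le2t\rho/\kappa.$$
Each term $I(X_i;\mathsf F|T_i)$ is an average, over the values of $\mathsf F$, of nonnegative divergences. Keeping only the values that contain $i$ gives
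$$\mathbb E\sum_{i\in\mathsf F}\log\frac1{q(X_i|T_i)}\le\mathbb E\sum_{i\in\mathsf F}\log\frac1{q(X_i|T_i,\mathsf F)}+\frac{2t\rho}\kappa .$$
The left side is at least $(1-\delta/2)\rho\,\mathbb E|\mathsf F|$. On the right, apply (8) to each conditional distribution. We obtain
$$\mathbb E|\mathsf F|\le\frac{4t}\delta\Big(\frac r\rho+\frac1\kappa\Big)=O(\delta t).$$

*Step 3: bounding $f(q)$.* The chain rule, applied in opposite orders to the two terms, gives
$$f(q)\le\sum_i\big[H(A_i|B_i,T_i)+H(B_i|A_i,T_i)\big].$$
Given $T_i$, at most $L^{1-\delta/2}\le L/(2D^4)$ values of $X_i$ have $i\notin\mathsf F$. Orient them by (R1). As in Lemma 3, the $i$th bracket is at most $r+O(1)+r\Pr(i\in\mathsf F)$. Summing over $i$ proves the lemma. ∎

*Proof of Theorem 2.* Regard a block as $\ell=nm$ edges $X_1,\dots,X_\ell$, with cells $V_1,\dots,V_\ell$. We keep $d$ fixed and take $n$ large. The four receiver views, each with its requested file, are
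$$O_1^A=(\mathbf A,Z_1,Y),\quad O_1^B=(\mathbf B,Z_1,Y'),\quad O_2^A=(\mathbf A,Z_2,Y'),\quad O_2^B=(\mathbf B,Z_2,Y).$$
Split the uncertainty left at receiver $j$ into a part about the cells and a part within them:
$$\alpha_j=\frac{H(\mathbf V|O_j^A)+H(\mathbf V|O_j^B)}{s\ell},\qquad\beta_j=\frac{H(\mathbf X|\mathbf V,O_j^A)+H(\mathbf X|\mathbf V,O_j^B)}{r\ell}.$$
By Fano's inequality, each view of receiver $j$ has entropy at most $n(M_j+R)+o(n)$. Hence
$$2(J-M_j-R)/m\le s\alpha_j+r\beta_j+o(1).\tag{9}$$
Fano's inequality also bounds $H(\mathbf X|Z_j,Y)$ and $H(\mathbf X|Z_j,Y')$ by $d\ell+o(n)$. Since $R<2m\rho$, it follows that
$$H(\mathbf X|Z_j)\le3\rho\ell.\tag{10}$$

We prove three inequalities:
$$\alpha_1+\beta_1\le2+O(1/d),\tag{11}$$
$$\beta_1+\beta_2\le2+o(1),\tag{12}$$
$$\alpha_2+\beta_1\le2+O(\delta).\tag{13}$$
Add them with weights $s$, $wr$ and $ws$, whose sum is $r$. The result is
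$$(s\alpha_1+r\beta_1)+w(s\alpha_2+r\beta_2)\le2r+O(d^{2/3}),$$
and (9) then gives (4).

*Proof of (11).* With $W_i=(Z_1,V_{<i})$, we have
$$H(\mathbf V|O_1^A)\le\sum_iH(V_i|A_i,W_i),\qquad H(\mathbf X|\mathbf V,O_1^B)\le\sum_iH(A_i|B_i,V_i,W_i).$$
Apply (6), and note that $\sum_iH(V_i|W_i)=H(\mathbf V|Z_1)\le3\rho\ell$ by (10). Then add the same bound with $A$ and $B$ exchanged.

*Proof of (12).* Apply (2) with $C=(\mathbf A,\mathbf V)$, $S=(Z_1,Y)$ and $S'=(Z_2,Y')$. Its right side is at most $r\ell+o(n)$. Then add the corresponding bound for $\mathbf B$.

*Proof of (13).* We divide the coordinates according to how well $Z_1$ locates the edges within their cells. For a realization $\mathbf x$, with cache $z_1$ and cells $\mathbf v$, put
$$p_Q(\mathbf x)=\Pr(X_Q=x_Q\mid Z_1=z_1,\mathbf V=\mathbf v),\qquad Q\subseteq[\ell].$$
Let $\mathsf Q$ be the set that maximizes $p_Q(\mathbf X)L^{(1-\delta)|Q|}$, with ties broken by a fixed rule. Let $\mathsf F$ now denote its complement, and let $C=(\mathsf Q,X_{\mathsf Q},\mathbf V)$. This choice has two consequences.

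*(a) Given $(Z_1,\mathbf V,\mathsf Q)$, the tuple $X_{\mathsf Q}$ lies in a thin set.* Here each cell is identified with $\Gamma$. If $\mathsf Q=Q$ and $Q'\subseteq Q$, maximality gives
$$\Pr(X_{Q'}=x_{Q'}\mid x_{Q\setminus Q'},z_1,\mathbf v)\ge L^{-(1-\delta)|Q'|}.$$
For fixed $x_{Q\setminus Q'}$, at most $L^{(1-\delta)|Q'|}$ values of $x_{Q'}$ can satisfy this.

*(b) Both $H(\mathbf X|Y,C)$ and $H(\mathbf X|Y',C)$ are $O(\delta\rho\ell)$.* Given $(z_1,\mathbf v)$, the numbers $2^{-\ell}p_Q$ form a probability distribution on the pairs $(Q,x_Q)$. Therefore
$$H(\mathsf Q,X_{\mathsf Q}|Z_1,\mathbf V)\le\ell-\mathbb E\log p_{\mathsf Q}(\mathbf X).$$
Subtract this from $H(\mathbf X|Z_1,\mathbf V)=-\mathbb E\log p_{[\ell]}(\mathbf X)$, and use maximality to compare $\mathsf Q$ with $[\ell]$. This gives
$$H(\mathbf X|Z_1,C)\ge(1-\delta)\rho\,\mathbb E|\mathsf F|-\ell.$$
On the other hand, $H(\mathbf X|C)\le(\rho+r)\mathbb E|\mathsf F|$. So (2) gives
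$$H(\mathbf X|Y',C)\le H(\mathbf X|C)-H(\mathbf X|Z_1,C)+H(\mathbf X|Z_1,Y')\le\delta\rho\ell+O(d\ell).$$
The same holds for $Y$, which proves (b).

Since $H(\mathsf Q)\le\ell$, conditioning on $\mathsf Q$ lowers $\alpha_2+\beta_1$ by $O(1/d)$. Write $H_Q$ for entropy given the event $\mathsf Q=Q$, and let $F=[\ell]\setminus Q$. Then
$$H_Q(\mathbf V|O_2^A)\le H_Q(V_Q|\mathbf A,Z_2)+H_Q(V_F|\mathbf A,V_Q,Y'),\tag{14}$$
$$H_Q(\mathbf X|\mathbf V,O_1^B)\le H_Q(A_Q|B_Q,\mathbf V,Z_1)+H_Q(A_F|\mathbf B,\mathbf V,A_Q,Y').\tag{15}$$
Two mirror inequalities hold with $A$ and $B$ exchanged and with $Y$ in place of $Y'$. Divide (14) and its mirror by $s$, and divide (15) and its mirror by $r$. We bound the averages over $Q$ of the eight terms on the right.

The first terms of (14) and its mirror total at most $\mathbb E|\mathsf Q|+O(\ell/d)$. This follows from (5) with $W_i=(Z_2,V_{Q\cap[1,i)})$, together with (10).

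The first terms of (15) and its mirror total at most $\mathbb E|\mathsf Q|+O(\delta\ell)$, by (a) and Lemma 4.

For the second terms, put
$$W_i=(Y',A_Q,V_Q,A_{F\cap[1,i)},V_{F\cap(i,\ell]}),\qquad i\in F.$$
By the chain rule in decreasing order, the second term of (14) is at most $\sum_{i\in F}H_Q(V_i|A_i,W_i)$. By the chain rule in increasing order, the second term of (15) is at most $\sum_{i\in F}H_Q(A_i|B_i,V_i,W_i)$. So by (7), their normalized sum is at most
$$|F|+O(\ell/d)+\frac2\rho\sum_{i\in F}H_Q(X_i|V_i,W_i).\tag{16}$$
Since the graphs are $2^d$-regular,
$$H_Q(X_i|V_i,W_i)\le H_Q(\mathbf X|V_i,W_i)-H_Q(\mathbf X|A_i,W_i)+d.$$
If $i<i'$ are consecutive in $F$, then $(A_i,W_i)$ and $(V_{i'},W_{i'})$ consist of the same variables. The sum therefore telescopes:
$$\sum_{i\in F}H_Q(X_i|V_i,W_i)\le H_Q(\mathbf X|Y',A_Q,\mathbf V)+d|F|\le H_Q(\mathbf X|Y',X_Q,\mathbf V)+d\ell.$$
By (b), the average of (16) is at most $\mathbb E|\mathsf F|+O(\delta\ell)$. The same holds for the mirror terms.

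Altogether, $\ell(\alpha_2+\beta_1)\le2\mathbb E|\mathsf Q|+2\mathbb E|\mathsf F|+O(\delta\ell)=2\ell+O(\delta\ell)$. This is (13). ∎

## V. Achievable Schemes and Their Optimality

### A. A scheme for all sources

We use Slepian-Wolf binning [17] in the following form. Independent random bin indices recover an i.i.d. sequence from side information once their total rate exceeds the conditional entropy. The same indices can serve finitely many decoders. Arbitrarily small rate margins are omitted.

**Lemma 5.** For every source, the following triples $(M_1,M_2,R)$ lie in the closure of the achievable set:

(i) $(M,\ J-G(M),\ G(M))$ for $0\le M\le J$, and the same with the receivers exchanged;

(ii) $(J-h,\ J-h,\ h/2)$.

*Proof.* (i) Take a Gray-Wyner code $(W_0,W_1,W_2)$ of large length $k$ and rates $(M,G(M),G(M))$, and repeat it over many blocks. By Fano's inequality, its errors can be corrected by bin indices of negligible rate. Receiver 1 stores $W_0$. Receiver 2 stores a bin index of the library of rate $J-G(M)$.

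When receiver 1 needs $W_i$, the sender transmits $W_i$ compressed to its entropy. It fills the remaining rate $G(M)-H(W_i)/k$ with a further bin index of the library. Receiver 2 now has total bin rate $J-H(W_i)/k=H(X^k|W_i)/k$, so it recovers both files.

(ii) Group the letters into pairs $(A_1,B_1),(A_2,B_2)$, and let $h'=H(A|B)$. Receiver 1 stores the sequences $A_1$ and $B_2$, and a bin index of $A_2$ of rate $h'-h$ per pair. Receiver 2 does the same with the subscripts exchanged. Each uses $(J-h)+(J-h')+(h'-h)=2(J-h)$ bits per pair.

For any demand, receiver 1 lacks one of $A_2,B_1$, and receiver 2 lacks one of $A_1,B_2$. Each stores what the other lacks. A bin index of the two missing sequences, of rate $h$ per pair, therefore serves both. ∎

Let $R^{UB}(M_1,M_2)$ be the least rate obtained by memory sharing among these triples and $(0,0,J)$, with unused memory allowed. Like $R^{LB}$, it depends on the source only through $\mathfrak S$.

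**Theorem 3.** For every source and all cache capacities,
$$R^*\le R^{UB}\le\min\Big\{R^{LB}+\big(\tfrac32-\sqrt2\big)h,\ \ \tfrac98R^{LB}\Big\}.$$
Moreover, $R^{UB}=R^{LB}$ if $M_1=M_2$ or $M_2-M_1\ge h$.

*Proof.* If $M_1\ge J-h$, share between (ii) and $(J,J,0)$. This gives rate $(J-M_1)/2$, which is at most $R^{LB}$ by (1). If $M_1+M_2\le h$, share among $(0,0,J)$, $(0,h,J-h)$ and $(h,0,J-h)$. This gives rate $J-M_1-M_2\le R^{LB}$.

In the remaining case, put $\Delta=M_2-M_1$ and $\xi=J-M_1-G(M_1)$. Write a rate as $J-M_1-\sigma$, and call $\sigma$ its *saving*. The saving of $R^{LB}$ is $\min\{\xi,(h+\Delta)/2\}$.

Two points are achievable with the given $M_1$. First, at $\Delta_0=(h-2M_1)^+\le\Delta$, we can achieve the saving $(h+\Delta_0)/2$. For $M_1\le h/2$ this was just shown. For larger $M_1$, share between $(h/2,h/2,J-h)$ and (ii). Second, Lemma 5(i) achieves the saving $\xi$ whenever $\Delta\ge\xi$. The first point and Theorem 1 give $\xi\ge h/2$, and (1) gives $\xi\le h$. This proves both equality claims.

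It remains to treat $\Delta_0<\Delta<\xi$. Both points lie on or above the line
$$\sigma_\xi(\Delta)=\frac h2+\Big(1-\frac h{2\xi}\Big)\Delta,\tag{17}$$
whose slope is in $[0,\frac12]$. So memory sharing saves at least $\sigma_\xi(\Delta)$. The difference $\min\{\xi,(h+\Delta)/2\}-\sigma_\xi(\Delta)$ is largest at $\Delta=2\xi-h$. Hence
$$R^{UB}-R^{LB}\le\frac{3h}2-\xi-\frac{h^2}{2\xi}.\tag{18}$$
The right side is at most $(\frac32-\sqrt2)h$, with equality at $\xi=h/\sqrt2$. It is also at most $\xi/8$, and $\xi\le G(M_1)\le R^{LB}$ by (1). ∎

**Remark 1.** For $M_1=M_2=M\le J$, the proof gives
$$R^*=\max\{J-2M,\ J-h/2-M,\ (J-M)/2\},$$
which is the lower bound of [2, Thm. 1]. For the binary source with crossover probability $0.2$ considered in [2], the gap of about $0.11$ bit thus closes. With unequal caches, the gap for that source is at most $0.062$ bit.

### B. A scheme for the structured library

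For either library of Sec. III, define
$$M_1^\circ=J-m(\rho+r),\qquad M_2^\circ=J-m(\rho+s).$$
Taking $U$ to be the tuple of cells, together with the appended variable if there is one, gives $G(M_1^\circ)\le m\rho$ by (3). Since $J\ge md^4$, we also have $h/2\le M_1^\circ<J-h$, and the second term in Theorem 1 is negative. The third term equals $m\rho$. So both libraries have
$$R^{LB}(M_1^\circ,M_2^\circ)=m\rho.\tag{19}$$

**Proposition 2.** For the structured library, $R^*(M_1^\circ,M_2^\circ)=m\rho$.

*Proof.* Both receivers store the appended variable. In each component, they store
$$Z_1=(a',b',\pi_{ab'}\omega_1,\omega_2),\qquad Z_2=(a,b,\omega_1,\pi_{ba'}\omega_2).$$
These use $\rho+r$ and $\rho+s$ fewer bits, respectively, than the whole edge. Receiver 1 needs only $a$ to recover $A$, or $b$ to recover $B$. Receiver 2 needs only $a'$ to recover $A$, or $b'$ to recover $B$. Each holds the symbol that the other needs. The sender broadcasts the sum of the two needed symbols in $\mathbb Z_L$, which takes $\rho$ bits. The converse is (19). ∎

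### C. Optimality of the constant

**Theorem 4.** Let $\gamma\in(\frac12,1)$ and $\epsilon>0$. For all large $d$, the two libraries of Sec. III have the same $H(A)$, $H(B)$ and $H(A,B)$, and satisfy the following.

(i) Their Gray-Wyner regions are at distance at most $\epsilon h$.

(ii) At $M_1=M_1^\circ$ and every $M_2\ge M_1^\circ$, the random library has $R^*\ge R^{UB}-\epsilon h$, and the structured library has $R^*\le R^{LB}+\epsilon h$.

(iii) At $(M_1^\circ,M_2^\circ)$, the optimal rate of the random library exceeds that of the structured library by at least
$$\Big(\frac32-\gamma-\frac1{2\gamma}-\epsilon\Big)h.$$
For $\gamma=1/\sqrt2$, this is $(\frac32-\sqrt2-\epsilon)h$.

*Proof.* Part (i) is Proposition 1. Fix $M_1=M_1^\circ$ and use the notation of the proof of Theorem 3. Below, $o(h)$ refers to $d\to\infty$.

Consider the random library. Since $R^*\le J-M_1^\circ<2m\rho$, Theorem 2 applies. The optimal saving $\sigma$ therefore satisfies $\sigma+w(\sigma-\Delta)\le mr+o(h)$. As $1+w=2r/d$, this reads
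$$\sigma\le\sigma_{mr}(\Delta)+o(h).\tag{20}$$
Applying Theorem 2 to the point of Lemma 5(i) gives $\xi\le mr+o(h)$, while $G(M_1^\circ)\le m\rho$ gives $\xi\ge mr$. So (20) matches the achievable saving (17) up to $o(h)$ for $\Delta\le\xi$. For $\Delta\ge\xi$ we already know that $R^*=R^{UB}$. This proves the first half of (ii).

The structured library meets the third term of $R^{LB}$ at $M_2=M_1^\circ$ and at $M_2=M_2^\circ$. By memory sharing, it meets that term in between. For larger $M_2$ it has $R^*\le m\rho$. Also $R^{LB}\ge G(M_1^\circ)\ge m\rho-o(h)$, by Proposition 1 and the estimate of $\xi$ just obtained. This proves the second half of (ii).

At $M_2^\circ$ we have $\Delta=2mr-h$, and the structured library saves $mr$. By (20), the difference in rates is at least
$$mr-\sigma_{mr}(2mr-h)-o(h)=\Big(\frac32-\frac rd-\frac d{2r}\Big)h-o(h).$$
Since $r/d\to\gamma$, this proves (iii). ∎

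**Corollary 1.** Let $E(\mathfrak S,M_1,M_2)$ be Lipschitz in $\mathfrak S$ with respect to $\operatorname{dist}$, with a Lipschitz constant that does not depend on the alphabets or the caches. If $E\le R^*\le E+ch$ for all sources and cache capacities, then $c\ge\frac32-\sqrt2$. This value is attained by $E=R^{LB}$.

*Proof.* Let $C$ be the Lipschitz constant. The two rates in Theorem 4(iii) differ by at most $(c+C\epsilon)h$. Take $\gamma=1/\sqrt2$ and let $\epsilon\to0$. Conversely, $R^{LB}$ is Lipschitz by the formulas of Sec. II, and Theorem 3 applies. ∎

In Theorem 4 the rates themselves are much larger than $h$. A simpler variant gives a gap that is a fixed fraction of the rate.

**Corollary 2.** For every $\epsilon>0$ there are two sources with the same entropies, and with Gray-Wyner regions at distance at most $\epsilon h$, whose optimal rates at some pair of cache capacities have ratio at least $\frac{13}{12}-\epsilon$.

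*Proof.* Repeat the construction with $r=2s$ and $\rho=r$, and with $\Gamma$ complete bipartite. Property (R3), Lemma 2 and Proposition 2 are unaffected. Proposition 1 holds without splitting class 3, because that class now contributes at most $r(\lambda_1-\mu)^++r(\lambda_2-\mu)^+\le\psi_0$.

Inequalities (5) and (6) use only (R3). Since $R^*\le J-M_1^\circ=O(md)$, we may replace (10) by $H(\mathbf X|Z_j)=O(d\ell)$. So (11) and (12) still hold. Also, (5) with $W_i=(Z_2,V_{<i})$ gives $\alpha_2\le1+O(1/d)$. Add these three inequalities with weights $s$, $s$ and $s/2$, and use (9):
$$2(J-M_1^\circ-R)+(J-M_2^\circ-R)\le m\big(9s/2+O(1)\big).$$
Here $J-M_1^\circ=4sm$ and $J-M_2^\circ=3sm$. So the random library needs rate $R\ge m(13s/6-O(1))$, while the structured library achieves $2sm$. ∎

## VI. Concluding Remarks

For two files and two receivers, the gap of half the conditional entropy in [2] disappears when the caches are equal. For arbitrary caches it can be reduced to $(3/2-\sqrt2)h$, and no estimate that is Lipschitz in the Gray-Wyner region can reduce it further. The region describes what a single cache can achieve. It does not record whether a second cache can be matched to the first, so that one broadcast serves both.

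Three questions remain open. Our two Gray-Wyner regions are close but need not be identical, and the alphabets are very large, so a small example would be of interest. Theorem 3 and Corollary 2 place the best multiplicative guarantee of a Lipschitz estimate between $13/12$ and $9/8$, but do not determine it. Finally, we do not have the exact rate of a general source when $0<M_2-M_1<h$.
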